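\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\veps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CV}{\mathrm{CV}}

\title{The Minimax Cost of Safe Exploration in Time-Homogeneous MDPs\\ with Many Constraints, at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns in the real world should respect its constraints in every episode, and not only on average over training. We determine, up to logarithmic factors, what this costs in a constrained Markov decision process (CMDP) with $S$ states, $A$ actions, horizon $H$, unknown time-homogeneous dynamics and $m$ constraints. Given a baseline policy with safety margin $\zeta_0$, the minimax regret over $K$ episodes, subject to feasibility in every episode, is
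\[
\widetilde\Theta\left(\min\left\{HK,\ \frac{H^2\sqrt{SAK}}{\zeta}+\frac{SAH^3}{\zeta\zeta_0}\right\}\right),
\]
where $\zeta$ is the Slater constant, which the learner does not know. The upper bound holds for every $K$, depends on $m$ only through logarithms, and is attained in polynomial time. With no baseline and no Slater condition, regret and violation are $\tO(H\sqrt{SAK})$, with no cancellation between episodes. For every accuracy $\veps$, we also learn an $\veps$-optimal policy from $\tO(SAH^2/\veps^2)$ episodes under relaxed feasibility and from $\tO(SAH^4/(\veps^2\zeta^2))$ episodes under strict feasibility. Online learning therefore matches the generative-model rates transition for transition.
\end{abstract}

\section{Introduction}

A robot, a vehicle or a treatment protocol that improves by trial must obey its safety limits while it learns. CMDPs \cite{altman} express such limits as budgets on expected cumulative costs. A realistic system has many budgets, dynamics that do not change from one step to the next, and little data relative to its size. Moreover, an unsafe episode is not repaired by a cautious one later on.

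With a generative model, Vaswani, Yang and Szepesv\'ari \cite{vaswani} showed that a discounted CMDP takes $\widetilde\Theta(SA/((1-\gamma)^3\veps^2))$ transitions to solve if the output may violate its budget by $\veps$ (\textbf{relaxed feasibility}). It takes $\widetilde\Theta(SA/((1-\gamma)^5\veps^2\zeta^2))$ if it may not (\textbf{strict feasibility}). Liu, Li and Yang \cite{lly} asked whether safe online learning can be as efficient. They gave bounds of $\tO(SAH^3/\veps^2)$ and $\tO(SAH^5/(\veps^2\zeta^2))$ episodes for time-inhomogeneous dynamics.

Three parts of their question remain. First, their violation is a signed sum, so individual training episodes can be unsafe. Second, they treat one constraint and leave several to future work. Third, an episode contains $H$ transitions, so on the stationary dynamics of \cite{vaswani} their bounds exceed the generative-model rates by a factor $H$. We therefore ask:

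\emph{What is the minimax cost of learning a CMDP with \textbf{stationary dynamics} and \textbf{many constraints} while staying \textbf{feasible in every episode}, at \textbf{every sample size}?}

We answer this up to logarithmic factors. For rewards and costs in $[0,1]$ per step, which may be random and unknown, our contributions are the following.
\begin{itemize}
\item Given a baseline with margin $\zeta_0$, our algorithm is feasible in every episode and has regret $\tO(H^2\sqrt{SAK}/\zeta+SAH^3/(\zeta\zeta_0))$ (Theorem~\ref{thm:safe}). Both terms are necessary (Theorem~\ref{thm:lower}).
\item With no baseline, regret and violation without cancellation are $\tO(H\sqrt{SAK})$, the rate of the unconstrained lower bound (Theorem~\ref{thm:strong}).
\item Relaxed and strict feasibility take $\tO(SAH^2/\veps^2)$ and $\tO(SAH^4/(\veps^2\zeta^2))$ episodes for all $\veps\le H$, without knowledge of $\zeta$ (Theorem~\ref{thm:pac}). For discounted CMDPs we attain both rates of \cite{vaswani} online (Corollary~\ref{cor:disc}).
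\end{itemize}
All bounds are polylogarithmic in $m$. We prove them in a model in which $SA$ is replaced by the number of unknown distributions. The time-inhomogeneous case is obtained by replacing $SA$ with $SAH$, and it contains the two sample complexity bounds of \cite{lly}.

\paragraph{Notation.} We write $u_+=\max\{u,0\}$ and $[n]=\{1,\dots,n\}$. Inequalities between functions are pointwise. The letter $C$ denotes absolute constants. The notation $\tO$ hides powers of logarithms of the problem sizes and of $m,K,1/\delta,1/\veps,1/\zeta$.

\section{Related Work}

\paragraph{Constrained MDPs.}
Efroni, Mannor and Pirotta \cite{efroni} introduced regret and violation without cancellation and bounded both by $\tO(H^2S\sqrt{AK})$ to leading order. Primal-dual methods for these measures appear in \cite{muller,stradi}. For safety in every episode, the bounds of \cite{liu21,bura} were improved by Yu et al.\ \cite{yu24} to $\tO(H^{2.5}S\sqrt{AK}/\zeta_0+H^5S^3A/\zeta_0^2)$ for time-inhomogeneous dynamics. In that model our bound is $\tO(H^{2.5}\sqrt{SAK}/\zeta+H^4SA/(\zeta\zeta_0))$. The two-term form $\sqrt K/\zeta+1/(\zeta\zeta_0)$ is due to Zuo and Stradi \cite{zuo}, who allow adversarial losses and prove optimality in these three parameters. We treat stochastic rewards and obtain optimality in $S$, $A$ and $H$ as well.

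\paragraph{Many objectives.}
The online bounds of \cite{wu,yu21,mj} carry a factor $\min\{m,S\}$ in the sample complexity. From \cite{yu21,mj} we take the idea of updating the dual variable with the return of one trajectory. Wang \cite{wang} obtained logarithmic dependence on $m$ for unconstrained scalarizations with a generative model. That proof chains over Maurey approximations \cite{pisier} of the reward and bounds the variance of value differences from a one-sided drift inequality. We use both devices. The lower bound with factor $\min\{m,S\}$ stated in \cite{wu} has a normalization error, as explained in \cite{wang}.

\paragraph{Episodic unconstrained MDPs.}
The minimax regret is of order $\sqrt{SAH^2K}$ for time-homogeneous dynamics and $\sqrt{SAH^3K}$ otherwise \cite{azar,domingues}. Zhang, Chen, Lee and Du \cite{zcld} attained the second rate for all $K$ by a union bound over visit-count profiles, which we adapt. The time-homogeneous bounds of \cite{zjd,zhou} have additive terms of order at least $S^2A$, so they cannot serve here as subroutines. Our planner builds on variance-reduced and truncated value iteration \cite{sidford,jin} and on multilevel Monte Carlo \cite{giles}; see \cite{mf} for recent model-free results at coarse accuracies. Bonuses of order $1/n$ with approximate optimism appear in \cite{leeoh}. Testing estimates against a holdout comes from adaptive data analysis \cite{dwork,rogers}. Feeding an online learner from stored samples appears in \cite{joulani,mandel}.

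\section{Problem Setup}

The finite state space is layered, $\cX=\cX_1\cup\dots\cup\cX_{H+1}$, with $\cX_1=\{x_1\}$. There are $A\ge2$ actions and $Z$ unknown distributions $P_1,\dots,P_Z$, called \emph{laws}, on an arbitrary outcome space. After action $a$ in state $x\in\cX_h$, the agent observes an independent outcome $y\sim P_{z(x,a)}$ and moves to $f(x,a,y)\in\cX_{h+1}$. It receives a reward $r(x,a,y)$ and costs $c_1(x,a,y),\dots,c_m(x,a,y)$, all in $[0,w_h]$. The maps $z,f,r,c_j$ and the weights $w_h$ are known, and $\sum_hw_h=1$. Unknown random rewards and costs are included, since they can be coordinates of $y$.

A time-homogeneous CMDP has $x=(s,h)$, $z(x,a)=(s,a)$, $Z=SA$ and $w_h=1/H$. A time-inhomogeneous one has $Z=SAH$. Adding a known finite automaton to the state leaves $Z$ unchanged, so a constraint such as a bound on the probability of ever entering a given set is also covered. \emph{From now on all returns lie in $[0,1]$.} To recover the units of the introduction, divide $\veps,\zeta,\zeta_0$ by $H$ and multiply regret and violation by $H$.

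Policies may be randomized and history-dependent. As in \cite{vaswani,lly}, this includes mixtures, which draw one component at the start of an episode. Let $V_g^\pi$ be the expected sum of $g$ over an episode of $\pi$. Given budgets $b_j\in[0,1]$, the problem is
\begin{equation}\label{eq:cmdp}
V^*=\max_\pi V_r^\pi\quad\text{s.t.}\quad V_{c_j}^\pi\le b_j\quad(j\in[m]).
\end{equation}
We assume it is feasible. It then has an optimal randomized Markov policy $\pi^*$ \cite{altman}. The \emph{margin} of $\pi$ is $\min_j(b_j-V_{c_j}^\pi)$, and the Slater constant $\zeta$ is the largest margin. A \emph{baseline} is a policy $\pi_0$ together with a known number $\zeta_0>0$ that is at most its margin.

If $\pi^k$ is the policy played in episode $k$, we set
\[
\Reg(K)=\sum_{k=1}^K\big(V^*-V_r^{\pi^k}\big)_+,\qquad \CV(K)=\sum_{k=1}^K\max_j\big(V_{c_j}^{\pi^k}-b_j\big)_+ .
\]
Thus $\CV(K)=0$ means that every policy played is feasible. We call $\pi$ \emph{$u$-good} if $V_r^\pi\ge V^*-u$ and $V_{c_j}^\pi\le b_j+u$ for all $j$.

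\paragraph{Relaxed feasibility:} return an $\veps$-good policy with probability at least $1-\delta$.

\paragraph{Strict feasibility:} return a feasible $\veps$-good policy with probability at least $1-\delta$.

\section{Methodology}

We first explain where the existing arguments stop, and what replaces them.

The profile argument of \cite{zcld}, on which \cite{lly} relies, needs the samples used at step $h$ to be independent of the value estimate at step $h+1$. This fails when all steps share their laws, and splitting the data among the steps loses a factor $H$. We run value iteration with small truncated updates and write each iterate as a short sum of dyadic increments. An increment that spans a fraction $\theta$ of the iterations gets its own fraction $\theta$ of the data.

Many constraints add a second problem. At resolution $2^{-\ell}$, the Lagrangian rewards have a cover of log-size about $4^\ell$. An increment with few samples cannot afford a union bound over this cover unless its variance shrinks with \emph{both} scales. We refine the reward during the iteration and shrink the truncation along with it. The increments of scale $(\ell,\theta)$ then have total variance about $4^{-\ell}\theta$ per episode, which pays for both losses.

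A union bound over profiles controls only the sum of the errors over all laws, whereas optimism is needed at each law. We test the estimates on separate data and double a law's bonus when its test fails. The test data influence the iteration only through a short list of doublings.

Finally, primal-dual iterates are feasible only on average, so we never play them individually. We run the primal-dual method on stored outcomes, using each outcome once, and play only the average policy of a block. That policy uses each law about as often as the block did, so playing it refills the store for the next block.

\paragraph{Parameters.} Given $K$ and $\delta$, let $N$ be the power of two in $[2H,4H)$, and set
\begin{gather*}
L=\Big\lceil20\log_2\frac{|\cX|AZK(m+1)}{\delta}\Big\rceil,\qquad M=\max\Big\{1,\Big\lceil\tfrac12\log_2\frac{K}{ZL^9}\Big\rceil\Big\},\qquad I=MN,\\
\tau=M(1+\log_2N)\le L^2,\qquad \veps_0=2^{-M},\qquad \alpha=\frac{\veps_0}{2^{11}\tau},\qquad \Lambda=16(\tau+L).
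\end{gather*}
For $x\in\cX_h$ put $w(x)=w_h$ and $W(x)=\sum_{h'\ge h}w_{h'}$, with $W=0$ on $\cX_{H+1}$. We use the utilities $g_0=r$ and $g_j=w-c_j$, and write $g_j(x,a)$ for the mean of $g_j(x,a,y)$. With $d_0=V^*$ and $d_j=1-b_j$, a policy is $u$-good exactly when $V_{g_j}^\pi\ge d_j-u$ for $j=0,\dots,m$. For $V:\cX\to\mathbb R$, let $PV(x,a)$ and $\VV[V](x,a)$ be the mean and variance of $V(f(x,a,y))$ under $y\sim P_{z(x,a)}$.

\paragraph{Dyadic indices.} For $e\in[I]$ define
\[
\ell(e)=\Big\lceil\frac eN\Big\rceil,\quad \theta_e=\frac{\gcd(e,N)}{N},\quad e^-=e-\theta_eN,\quad R_e=2^{3-\ell(e)}\theta_e,\quad \eta_e=\frac{\alpha4^{\ell(e)}}{\theta_e}.
\]
We call $\ell(e)$ the \emph{stage} of $e$ and put $\ell(0)=0$. The \emph{chain} of an index is given by $\cC(0)=\emptyset$ and $\cC(i)=\{i\}\cup\cC(i^-)$. From binary expansions, $e\in\cC(i)$ holds exactly for $e\le i<e+\theta_eN$ when $\theta_e<1$, and exactly for $i\ge e$ when $\theta_e=1$. Also,
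\begin{equation}\label{eq:dyadic}
|\cC(i)|\le\tau,\qquad\sum_{e\in[I]}\theta_e\le\tau,\qquad\eta_eR_e^2=64\alpha\theta_e,\qquad\eta_eR_e\le\frac1{256\tau}.
\end{equation}

\paragraph{Data.} The observed outcomes of each law are kept in a list. Law $z$ has a \emph{quota} $q(z)$, initially $1$, and a \emph{multiplier} $\beta(z)$, initially $L$. Both change only by doubling. Put $\phi(z)=1/(\alpha q(z))$. In a formula at $(x,a)$, these quantities are evaluated at $z(x,a)$.

When $q=q(z)\ge4$, the planner uses positions $(\Lambda q/8,\Lambda q/4]$ of the list. They are divided in a fixed way into a \emph{mean batch} of $q$ outcomes, a \emph{test batch} of $q$ outcomes and, for each $e$ with $\theta_eq\ge1$, a \emph{training batch} of $\theta_eq$ pairs of outcomes. These fit because $2+2\tau\le\Lambda/8$. Let $\tP$ be the version of $P$ that averages over the test batch, and let
\[
\hat g_j(x,a)=\min\Big\{w(x),\ \big(\text{mean-batch average of }g_j(x,a,y)\big)+w(x)\sqrt{L/q}\Big\}.
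\]
When $q\le2$ there are no batches. We then set $\hat g_j=w$ and let $\tP$ use one arbitrary fixed outcome.

\begin{algorithm}[ht]
\caption{Planner for weights $\lambda$ on $\{0,\dots,m\}$}\label{alg:plan}
\begin{enumerate}
\item Put $\hat g_\lambda=\sum_j\lambda_j\hat g_j$ and $g^0=w$. For $\ell=1,\dots,M$, draw $4^\ell L$ indices from $\lambda$ and let $\bar g$ be the average of the corresponding $\hat g_j$. Redraw until $|\bar g-\hat g_\lambda|\le2^{-\ell}w$. Set $g^\ell=\min\{g^{\ell-1},\bar g+2^{-\ell}w\}$.
\item Put $V^0=W$. For $i=1,\dots,I$, let $V^i=0$ on $\cX_{H+1}$, and elsewhere compute
\begin{align*}
Q^i&=g^{\ell(i)}+(W-w)-\sum_{e\in\cC(i-1)}(Y_e-\beta\phi)+\beta\phi,\\
V^i(x)&=\max\Big\{V^{i-1}(x)-2^{3-\ell(i)}/N,\ \min\big\{V^{i-1}(x),\max_aQ^i(x,a)\big\}\Big\}.
\end{align*}
Set $D^i=V^{i^-}-V^i$. Let $Y_i(x,a)$ be the average of $D(y)-\eta_i(D(y)-D(y'))^2$ over the pairs $(y,y')$ in training batch $i$ of law $z(x,a)$, where $D(y)=D^i(f(x,a,y))$. If there is no such batch, let $Y_i(x,a)=0$.
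\item If $Y_e-\beta\phi>\tP D^e$ for some $e$ at some $(x,a)$, double $\beta(z(x,a))$ for one such pair and return to step 2. Otherwise accept the plan $(V^i,Q^i)_i$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:plan} is the planner. Each draw in step 1 succeeds with probability at least $1/2$ by Hoeffding's inequality. By construction, $g^\ell$ and $V^i$ are nonincreasing in $\ell$ and $i$, and
\begin{equation}\label{eq:basic}
\hat g_\lambda\le g^\ell\le\hat g_\lambda+2^{1-\ell}w,\qquad0\le D^e\le R_e,\qquad V^i=W-\sum_{e\in\cC(i)}D^e.
\end{equation}

\paragraph{The policy of a plan.} The policy keeps a counter $i$, initially $I$. In a nonterminal state $x$ with $i\ge1$, there are two cases. If $V^i(x)>\max_aQ^i(x,a)$, it \emph{idles}: it lowers $i$ by one and examines the same state again. Otherwise it takes an action maximizing $Q^i(x,\cdot)$, observes the outcome, and lowers $i$ by one. Once $i=0$, it uses a fixed default action.

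\paragraph{Simulated episodes.} In a simulated episode, each action makes a \emph{request} to its law. A request to $z$ is answered with the first entry of the list of $z$ that no simulated episode has read. The exception is the $q(z)$-th request to $z$ within one episode: it is not answered, and the episode is \emph{cut}. The episode also stops when the counter reaches $0$. We let $G_j\in[0,1]$ be the sum of $g_j(x,a,y)$ over the answered steps. Real episodes are never cut.

\begin{algorithm}[ht]
\caption{Simulate and repay}\label{alg:main}
\textbf{Input:} $K$, $\delta$, and optionally a baseline $(\pi_0,\zeta_0)$. Repeat steps 1 and 2 until $K$ episodes have been simulated.
\begin{enumerate}
\item \emph{Simulate a block $B$.} In its $t$-th episode, which is the $k$-th simulated episode overall:
\begin{enumerate}
\item Set $\lambda_{k,j}\propto\exp\big(\sqrt{2\ln(m+1)/t}\,\sum_{k'\in B,\,k'<k}\chi_{k',j}\big)$ for $j=0,\dots,m$.
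\item Run Algorithm~\ref{alg:plan} on $\lambda_k$, and let $\hat\pi_k$ be the policy of its plan.
\item Put $d_{k,j}=d_j$ for $j\ge1$. Let $d_{k,0}$ be the point of $[0,1]$ nearest to $\big(V^I(x_1)+\alpha-\sum_{j\ge1}\lambda_{k,j}d_j\big)/\lambda_{k,0}$.
\item Simulate $\hat\pi_k$, with returns $G_{k,j}$, and set $\chi_{k,j}=d_{k,j}-G_{k,j}$.
\item Double $q(z)$ for each $z$ that has received at least $\Lambda q(z)$ requests at its current quota. End the block if some quota doubled or $k=K$.
\end{enumerate}
\item \emph{Repay.} Let $\pi_B$ be the uniform mixture of $(\hat\pi_k)_{k\in B}$, and let
\[
u_B=\min\Big\{1,\ \max_j\Big(\frac1{|B|}\sum_{k\in B}\chi_{k,j}\Big)_++\sqrt{L/|B|}\Big\}.
\]
Put $p_B=\zeta_0/(\zeta_0+u_B)$ if there is a baseline and $p_B=1$ otherwise. Play the mixture $p_B\pi_B+(1-p_B)\pi_0$ in real episodes until $\pi_B$ has been drawn $40|B|$ times. Append all outcomes to the lists.
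\end{enumerate}
\textbf{Return} $\bar\pi=\frac1K\sum_k\hat\pi_k$ and $\bar u=\frac1K\sum_B|B|u_B$.
\end{algorithm}

Algorithm~\ref{alg:main} is the learner. It \emph{stalls} if the simulation needs an outcome that has not been observed, and it then plays a fixed policy forever. We will show that this is unlikely. The first block reads nothing, because all quotas equal $1$. The expected running time for $K$ real episodes is polynomial in $|\cX|,A,Z,m,K$ and $\log(1/\delta)$.

\section{Main Results and Analysis}

We prove the theorems here from lemmas that are stated and proved in the appendices. Throughout, $\cE(K)=C\sqrt{L^9ZK}$, with the constant $C\ge1$ of Lemma~\ref{lem:blocks}.

\subsection{Regret and constraint violation results}

\begin{theorem}[No baseline and no Slater condition]\label{thm:strong}
For every $K\ge1$, with probability at least $1-\delta$, the first $K$ real episodes of Algorithm~\ref{alg:main} without a baseline satisfy
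\[
\max\{\Reg(K),\CV(K)\}\le40\,\cE(K)=\tO(\sqrt{ZK}).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:supply} the algorithm does not stall. A complete run thus has $40K$ real episodes, of which $40|B|$ use $\pi_B$. By Lemma~\ref{lem:blocks}, $\pi_B$ is $u_B$-good and $\sum_B|B|u_B\le\cE(K)$. This bounds both sums over the complete run. Their terms are nonnegative, so it bounds them over the first $K$ episodes.
\end{proof}

\begin{theorem}[Feasibility in every episode]\label{thm:safe}
There is an algorithm that is given a baseline $(\pi_0,\zeta_0)$ but not $\zeta$, and that for every $K\ge1$ satisfies, with probability at least $1-\delta$,
\[
\CV(K)=0,\qquad\Reg(K)=\tO\Big(\frac{\sqrt{ZK}}{\zeta}+\frac{Z}{\zeta\zeta_0}\Big).
\]
If $\zeta>0$ and no baseline is given, it satisfies $\CV(K)=\tO(Z/\zeta)$ and $\Reg(K)=\tO(\sqrt{ZK}/\zeta)$.
\end{theorem}

\begin{proof}
Use two phases, each with confidence $\delta/2$, and stop after $K$ real episodes in total. The first phase is the procedure of Lemma~\ref{lem:margin}, which returns a baseline $(\hat\pi_0,\hat\zeta)$ with $\hat\zeta\ge\zeta/2$. The second phase is Algorithm~\ref{alg:main} with this baseline. By Lemma~\ref{lem:saferun}, it has no violation and has regret at most $328\,\cE(K)/\zeta$.

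If an initial baseline is given, the first phase has no violation and lasts $\tO(Z/(\zeta\zeta_0))$ episodes, each with regret at most $1$. Otherwise its violation is $\tO(Z/\zeta)$ and its regret is at most $\min\{K,\tO(Z/\zeta^2)\}=\tO(\sqrt{ZK}/\zeta)$.
\end{proof}

\subsection{Sample complexity bounds}

\begin{theorem}[Relaxed and strict feasibility]\label{thm:pac}
Let $\veps\in(0,1]$. Relaxed feasibility is achievable with $\tO(Z/\veps^2)$ episodes. If $\zeta>0$, strict feasibility is achievable with $\tO(Z/(\veps^2\zeta^2))$ episodes, without knowledge of $\zeta$. In the strict case, a baseline and $\tO(Z/(\zeta\zeta_0))$ further episodes suffice to make every training episode feasible too. Each statement holds with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:blocks}, the output $\bar\pi$ of Algorithm~\ref{alg:main} is $\bar u$-good with $\bar u\le\cE(K)/K$. For relaxed feasibility choose $K=\tO(Z/\veps^2)$ with $\cE(K)\le\veps K$. By Lemma~\ref{lem:supply}, the run ends after $40K$ real episodes.

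For strict feasibility, obtain $(\hat\pi_0,\hat\zeta)$ from Lemma~\ref{lem:margin}. Run Algorithm~\ref{alg:main} with this baseline and with $K=\tO(Z/(\veps\hat\zeta)^2)$ such that $\cE(K)\le\veps\hat\zeta K/2$. Use confidence $\delta/2$ in both phases. By Lemma~\ref{lem:saferun}, the second phase has $O(K)$ real episodes, all feasible. Return $p\bar\pi+(1-p)\hat\pi_0$ with $p=\hat\zeta/(\hat\zeta+\bar u)$. Its costs exceed the budgets by at most $p\bar u-(1-p)\hat\zeta=0$. Its suboptimality is at most $\bar u+\bar u/\hat\zeta\le\veps$.
\end{proof}

\begin{corollary}[Discounted CMDPs]\label{cor:disc}
Consider a $\gamma$-discounted CMDP with $m$ constraints and with rewards and costs in $[0,1]$. The learner follows trajectories and may restart from the initial state. For $\veps\le1/(1-\gamma)$, relaxed feasibility takes $\tO(SA/((1-\gamma)^3\veps^2))$ transitions. If $\zeta$ is known, strict feasibility takes $\tO(SA/((1-\gamma)^5\veps^2\zeta^2))$ transitions.
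\end{corollary}

\begin{proof}
Multiply all values, budgets, $\veps$ and $\zeta$ by $1-\gamma$. Truncate at horizon $H$, with $w_h=(1-\gamma)\gamma^{h-1}$ for $h<H$ and $w_H=\gamma^{H-1}$. This lowers every value by at most $\gamma^H$. For relaxed feasibility take $\gamma^H\le\veps/4$.

For strict feasibility take $\gamma^H\le\veps\zeta/8$ and lower the budgets by $\gamma^H$. The Slater constant remains at least $\zeta/2$. Mixing an optimal policy with a policy of margin $\zeta$, with weight $\gamma^H/\zeta$ on the latter, shows that the optimum falls by at most $\gamma^H/\zeta+\gamma^H\le\veps/4$.

In both cases apply Theorem~\ref{thm:pac} with $Z=SA$ and accuracy $\veps/2$. Each episode has $H=\tO(1/(1-\gamma))$ transitions.
\end{proof}

\subsection{Lower bounds}

Theorem~\ref{thm:strong} and the relaxed bound in Theorem~\ref{thm:pac} match the unconstrained lower bounds \cite{domingues}. The next theorem matches the bounds for safe exploration and strict feasibility. It uses the tree construction of \cite{domingues}.

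\begin{theorem}\label{thm:lower}
Let $S\ge8$, $A\ge2$, $H\ge8\log_2S$, $m=1$ and $0<\zeta_0\le\zeta\le1/8$. Consider time-homogeneous CMDPs with $Z=SA$, or time-inhomogeneous ones with $Z=SAH$. There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Suppose a learner has $\CV(K)=0$ with probability at least $0.9$ whenever its baseline has margin at least $\zeta_0$. On some such instance with Slater constant $\zeta$, with probability at least $1/2$,
\[
\Reg(K)\ge c\min\Big\{K,\ \frac{\sqrt{ZK}}{\zeta}+\frac{Z}{\zeta\zeta_0}\Big\}.
\]
\item[(b)] For $\veps\le1/8$ and $\delta\le0.1$, strict feasibility on instances with Slater constant $\zeta$ requires $cZ/(\veps^2\zeta^2)$ episodes.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Instances.} One initial action leads to an absorbing state $\mathsf{safe}$; this is the baseline. The others lead, through a waiting state, to a deterministic binary tree with $2^d$ leaves, where $d$ is largest with $2^{d+1}+4\le S$. From a leaf, each action leads to one of two absorbing states, $\mathsf{good}$ and $\mathsf{bad}$. In the homogeneous case the waiting state is left at once, and an \emph{arm} is a leaf and an action. In the inhomogeneous case the agent spends a chosen number of steps in $[\lfloor H/4\rfloor]$ there, and an arm also specifies the step. In both cases there are $n\ge Z/40$ arms, and absorption occurs by step $H/2$.

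Rewards and costs are zero except in the last $\lceil H/2\rceil$ steps. In those steps $\mathsf{good}$ and $\mathsf{bad}$ pay reward $1/H$, $\mathsf{bad}$ costs $1/H$, and $\mathsf{safe}$ costs $(\frac12-\sigma)/H$. The budget is $\omega/2$, where $\omega=\lceil H/2\rceil/H\in[\frac12,1]$. The parameters $\sigma,\Delta\in(0,\frac14]$ are chosen below. In the null instance every arm leads to $\mathsf{bad}$ with probability $\frac12+\Delta$. In instance $i$ this probability is changed to $\frac12-\Delta$ for arm $i$ only.

A policy that enters the tree with probability $v$ has reward $\omega v$. It is feasible in the null instance exactly when $v\le\bar v:=\sigma/(\sigma+\Delta)$. Instance $i$ has $V^*=\omega$ and Slater constant $\omega\max\{\sigma,\Delta\}$. One use of arm $i$ contributes at most $16\Delta^2$ to the KL divergence from the null instance to instance $i$.

\emph{(a)} Observe the learner for $K'\le K$ episodes, and stop as soon as it selects a policy with $v>\bar v$. In the null instance this happens with probability at most $0.1$, and some arm $i$ is used at most $K'\bar v/n$ times in expectation. If $K'\bar v\Delta^2\le n/64$, the chain rule bounds the divergence between the stopped histories by $1/4$. By Pinsker's inequality, the learner is then not stopped in instance $i$ with probability at least $0.9-\sqrt{1/8}>1/2$. On that event its regret is at least $\omega K'\Delta/(\sigma+\Delta)$.

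First take $\sigma=\zeta/\omega$, $\Delta=\min\{\sigma,\frac18\sqrt{n/K}\}$ and $K'=K$. This gives regret $\Omega(\min\{K,\sqrt{ZK}/\zeta\})$. Next take $\sigma=\zeta_0/\omega$, $\Delta=\zeta/\omega$ and $K'=\min\{K,\lfloor n/(64\sigma\Delta)\rfloor\}$, which is allowed since $\bar v\le\sigma/\Delta$. If $K'\ge1$, this gives regret $\Omega(\min\{K,Z/(\zeta\zeta_0)\})$. If $K'=0$, then $Z/(\zeta\zeta_0)=O(1)$ and the first bound suffices. The larger of the two bounds proves (a).

\emph{(b)} Take $\sigma=\zeta/\omega$ and $\Delta=8\veps\sigma$, so that all instances have Slater constant $\zeta$. Suppose $K\le n/(64\Delta^2)$. In the null instance the output has $v\le\bar v$ with probability at least $0.9$, and some arm $i$ is used at most $K/n$ times in expectation. As above, the output has $v\le\bar v$ in instance $i$ with probability above $1/2$. Its suboptimality is then at least $\omega\Delta/(2\sigma)\ge2\veps$, a contradiction.
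\end{proof}

We have not optimized the logarithmic factors. Our policies are mixtures of policies with a counter, and we do not know whether the same bounds can be attained with Markov policies alone.

\appendix

\section{Regret Analysis}

Draw in advance, for each law $z$, an infinite list of independent outcomes from $P_z$. The $n$-th real use of $z$ reveals entry $n$. Define the \emph{ideal simulation} by running step 1 of Algorithm~\ref{alg:main} on these infinite lists, block after block. It does not depend on the real episodes, and it agrees with the actual simulation until a stall. Lemmas~\ref{lem:dev}--\ref{lem:blocks} concern the ideal simulation.

A law reaches quota $q\ge4$ only after $\Lambda q/2$ requests at quota $q/2\ge2$, and at least half of these were answered. So the planner uses only entries that the simulation has already read. Given the past of the simulation, each simulated episode therefore has fresh outcomes.

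Quotas never exceed $KH$, so each takes at most $L$ values. We have $Y_e\le R_e\le4$, $\tP D^e\ge0$ and $\phi\ge8/q$. Hence no test at $z$ fails once $\beta(z)\ge KH$, and each multiplier doubles at most $L$ times.

Below, ``with high probability'' means except on an event of probability at most $\delta/10$. Each such statement is a union bound over at most $(|\cX|AZK(m+1))^5$ events of probability at most $2e^{-L}$. There are fewer than ten of them, so together they hold with probability at least $1-\delta$.

\begin{lemma}[Deviations]\label{lem:dev}
Let $\sigma_e=\eta_e\VV[D^e]$. With high probability there are numbers $\xi(z)\ge L$ with $\sum_z\xi(z)\le3ZL^2$ such that, in every execution of step 2 of Algorithm~\ref{alg:plan} and for every $e$,
\begin{equation}\label{eq:dev}
|Y_e-PD^e+2\sigma_e|\le\sigma_e+\xi\phi,\qquad|\tP D^e-PD^e|\le\sigma_e+\xi\phi .
\end{equation}
Moreover, $\beta(z)\le4\xi(z)$ at all times.
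\end{lemma}

\begin{proof}
If $q\le2$ or $\theta_eq<1$, then $Y_e=0$ and $R_e\le8/q\le\phi$. Since $2\sigma_e\le2\eta_eR_e\,PD^e\le PD^e\le R_e$, both inequalities hold. It remains to treat the case in which training batch $e$ exists.

A \emph{profile} is a value of $(q(z),\beta(z))_z$. A \emph{transcript} is an ordered list of at most $2ZL$ doublings. It determines at most $2ZL+1$ profiles. There are at most $(2Z+1)^{2ZL}\le e^{ZL^2}$ transcripts. Fix one.

Fix also one of its profiles and the indices drawn in step 1 for stages $1,\dots,\ell(e)$. The formulas of steps 1 and 2 then define $D^e\in[0,R_e]$, whether or not the algorithm meets these choices. This function depends only on mean batches and on training batches with index \emph{smaller than $e$}, because $Q^i$ uses $Y_{e'}$ only for $e'\le i-1$. Let $\cF_e$ be the family of all functions $y\mapsto D^e(f(x,a,y))$ obtained in this way. With $\ell=\ell(e)$,
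\[
2I|\cF_e|\le2I(2ZL+1)|\cX|A(m+1)^{2\cdot4^\ell L}\le\exp(4^\ell L^2).
\]

For a law $z$, a quota $q$ and $D\in\cF_e$, let $P_zD$ be the mean of $D$ under $P_z$ and let $\sigma$ be $\eta_e$ times its variance. Let $Y$ be the statistic of step 2 on training batch $e$, and let $\tP_zD$ be the average on the test batch. Define
\begin{align*}
J(z,q,e)&=\max_{D\in\cF_e}\Big(\eta_e\theta_eq\big(|Y-P_zD+2\sigma|-\sigma\big)-4^{\ell(e)}L^2\Big)_+,\\
J'(z,q)&=\max_e\max_{D\in\cF_e}\Big(\eta_eq\big(|\tP_zD-P_zD|-\sigma\big)-4^{\ell(e)}L^2\Big)_+ .
\end{align*}
All batches occupy fixed disjoint positions, so they are independent. Reveal the mean batches first, then the training batches in increasing order of $e$, and then the test batches. The family $\cF_e$ is known before any batch on which it is evaluated. By Lemma~\ref{lem:mgf} and the bound on $|\cF_e|$,
\[
\EE\big[\exp J(z,q,e)\mid\text{earlier batches}\big]\le1+1/I,\qquad\EE\big[\exp J'(z,q)\mid\text{earlier batches}\big]\le2 .
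\]
Let $\Sigma$ be the sum of all the $J$ and $J'$. There are at most $ZL$ pairs $(z,q)$, so $\EE\exp\Sigma\le\exp(2ZL)$. By Markov's inequality and a union bound, $\Sigma\le2ZL^2$ for all transcripts, except with probability $\exp(2ZL-ZL^2)\le e^{-L}$.

For the realized transcript put $\xi(z)=L^2+\sum_{q,e}J(z,q,e)+\sum_qJ'(z,q)$. Since $1/(\eta_eq)\le1/(\eta_e\theta_eq)=4^{-\ell(e)}\phi$, we obtain \eqref{eq:dev}.

Finally, \eqref{eq:dev} gives $Y_e\le PD^e-\sigma_e+\xi\phi\le\tP D^e+2\xi\phi$. A test at $z$ can thus fail only while $\beta(z)<2\xi(z)$, and so $\beta(z)\le4\xi(z)$.
\end{proof}

\begin{lemma}[Optimism]\label{lem:opt}
With high probability, $g_j\le\hat g_j\le g_j+\alpha w+L\phi$ at all times, and every accepted plan satisfies
\begin{gather}
V^i(x)\ge g^{\ell(i)}(x,a)+\tP V^i(x,a)\quad\text{for all }i\ge0\text{, nonterminal }x\text{, and }a,\label{eq:super}\\
V^I(x_1)+\alpha\ge\textstyle\sum_j\lambda_jd_j.\label{eq:optimism}
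\end{gather}
\end{lemma}

\begin{proof}
Hoeffding's inequality on each mean batch gives $g_j\le\hat g_j\le g_j+2w\sqrt{L/q}$, and $2w\sqrt{L/q}\le\alpha w+L\phi$. For $q\le2$ the first claim is immediate.

An accepted plan has passed all tests. Since $\tP W=W-w$, \eqref{eq:basic} gives
\begin{equation}\label{eq:Qlower}
Q^i\ge g^{\ell(i)}+\tP V^{i-1}+L\phi .
\end{equation}
Inequality \eqref{eq:super} is an equality for $i=0$. Suppose it holds for $i-1$. Then both $V^{i-1}(x)$ and $Q^i(x,a)$ are at least $g^{\ell(i)}+\tP V^{i-1}\ge g^{\ell(i)}+\tP V^i$ at $(x,a)$. As $V^i\ge\min\{V^{i-1},\max_aQ^i\}$, it holds for $i$.

For \eqref{eq:optimism}, define the deterministic functions
\[
U_j(x)=-\frac1\alpha\ln\EE^{\pi^*}\Big[\exp\Big(-\alpha\sum_{t\ge h}g_j(x_t,a_t)\Big)\Bigm|x_h=x\Big],\qquad\Psi_j=-\frac1\alpha\ln Pe^{-\alpha U_j},
\]
where $x\in\cX_h$. Then $0\le U_j\le W$. Jensen's inequality gives $U_j(x)\le\EE_{a\sim\pi^*(\cdot|x)}[(g_j+\Psi_j)(x,a)]$. Hoeffding's lemma gives $U_j(x_1)\ge V_{g_j}^{\pi^*}-\alpha/8\ge d_j-\alpha$.

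On a test batch, $\EE\exp(\alpha q(\Psi_j-\tP U_j))=1$ at each $(x,a)$. So with high probability $\Psi_j\le\tP U_j+L\phi$ for all $j$ and all quotas. For $q\le2$ this holds because $L\phi\ge1$. Thus $U=\sum_j\lambda_jU_j$ satisfies
\[
U(x)\le\max_a\big(\hat g_\lambda+\tP U+L\phi\big)(x,a).
\]
Now $V^0\ge U$. If $V^{i-1}\ge U$, then $\max_aQ^i\ge U$ by \eqref{eq:basic} and \eqref{eq:Qlower}, and hence $V^i\ge U$. Taking $i=I$ proves \eqref{eq:optimism}.
\end{proof}

For the next two lemmas, fix an accepted plan and numbers $\xi$ for which the conclusions of Lemmas~\ref{lem:dev} and~\ref{lem:opt} hold. Expectations are over one fresh simulated episode. Let $\rho$ be the number of answered steps. At step $t\le\rho$, let $x_t,a_t,i_t$ be the state, the action and the counter with which the action is chosen. These, and the event $t\le\rho$, are determined before the outcome of step $t$. Put
\[
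\Delta_t=\Big(\sum_{e\in\cC(i_t-1)}\sigma_e+(\tau+1)\xi\phi\Big)(x_t,a_t),\qquad\mu(z)=\frac{\EE[\text{number of requests to }z]}{q(z)} .
\]
By Lemma~\ref{lem:dev}, $Y_e-\beta\phi\ge PD^e-3\sigma_e-5\xi\phi$. The policy acts only when $V^{i_t}(x_t)\le Q^{i_t}(x_t,a_t)$, so
\begin{equation}\label{eq:tight}
V^{i_t}(x_t)\le\big(g^{\ell(i_t)}+PV^{i_t-1}\big)(x_t,a_t)+5\Delta_t .
\end{equation}
If $n\in\cC(i_t-1)\cup\{0\}$, then $\cC(n)\subseteq\cC(i_t-1)$ and $g^{\ell(n)}\ge g^{\ell(i_t)}$. Hence \eqref{eq:super}, \eqref{eq:basic} and the second inequality in \eqref{eq:dev} give
\begin{equation}\label{eq:ref}
V^n(x_t)\ge\big(g^{\ell(i_t)}+PV^n\big)(x_t,a_t)-\Delta_t .
\end{equation}

\begin{lemma}[Total variance]\label{lem:var}
$\EE\sum_{t\le\rho}\Delta_t\le\veps_0+4\tau\alpha^{-1}\sum_z\xi(z)\mu(z)$.
\end{lemma}

\begin{proof}
Fix $e$ and write $R=R_e$. Call $t\le\rho$ \emph{active} if $e\in\cC(i_t-1)$. The counter decreases, and the indices whose chain contains $e$ form an interval, so the active steps are consecutive. For $n\in\{e^-,e\}$ and active $t$, put
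\[
F_t=(V^n-V^{i_t})(x_t),\qquad F_t'=(V^n-V^{i_t-1})(x_{t+1}).
\]
Both lie in $[0,2R]$. Indeed, if $\theta_e<1$, at most $2\theta_eN$ iterations separate $e^-$ from $i_t$, and all are in stage $\ell(e)$. If $\theta_e=1$, the total decrease after $e^-$ is at most $\sum_{\ell\ge\ell(e)}2^{3-\ell}\le2R$.

Let $\EE_t$ and $\mathrm{Var}_t$ refer to the outcome of step $t$. Subtracting \eqref{eq:tight} from \eqref{eq:ref} gives $\EE_tF_t'\le F_t+6\Delta_t$. The function $\psi(u)=(2R-u)^2$ is decreasing and $4R$-Lipschitz on $[0,2R]$. Therefore
\[
\mathrm{Var}_t(F_t')=\EE_t\psi(F_t')-\psi(\EE_tF_t')\le\EE_t\psi(F_t')-\psi(F_t)+24R\Delta_t .
\]
If $t$ and $t+1$ are both active, then $i_{t+1}\le i_t-1$, so $F_{t+1}\le F_t'$ and $\psi(F_t')\le\psi(F_{t+1})$. The sum over active steps telescopes, and
\[
\EE\sum_{t\text{ active}}\mathrm{Var}_t(F_t')\le4R^2+24R\,\EE\sum_{t\text{ active}}\Delta_t .
\]
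The variable $D^e(x_{t+1})$ is the difference of the two versions of $F_t'$. Its variance is at most twice the sum of theirs. With \eqref{eq:dyadic} this yields
\[
\EE\sum_{t\text{ active}}\sigma_e(x_t,a_t)\le16\eta_eR^2+96\eta_eR\,\EE\sum_{t\text{ active}}\Delta_t\le2^{10}\alpha\theta_e+\frac1{2\tau}\EE\sum_{t\text{ active}}\Delta_t .
\]
Sum over $e$. Each step is active for at most $\tau$ indices, and $2^{10}\alpha\sum_e\theta_e\le\veps_0/2$. So
\[
\EE\sum_{t\le\rho}\Delta_t\le\frac{\veps_0}2+\frac12\EE\sum_{t\le\rho}\Delta_t+\frac{\tau+1}{\alpha}\sum_z\xi(z)\mu(z).
\]
Rearranging proves the lemma.
\end{proof}

\begin{lemma}[Value of a plan]\label{lem:value}
We have $V^I(x_1)+\alpha\le\EE\sum_j\lambda_jG_j+\mathrm{err}$, where
\[
\mathrm{err}=9\veps_0+25\tau\alpha^{-1}\textstyle\sum_z\xi(z)\mu(z).
\]
\end{lemma}

\begin{proof}
Follow $V^i(x)$ as the counter and the state evolve. If the policy idles at $(x,i)$, the definition of $V^i$ forces $V^{i-1}(x)=V^i(x)+2^{3-\ell(i)}/N$. Let $\Gamma\ge0$ be the sum of these increases, and let $i^*$ be the final counter. By \eqref{eq:tight},
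\begin{equation}\label{eq:unroll}
V^I(x_1)\le\EE\Big[\sum_{t\le\rho}g^{\ell(i_t)}(x_t,a_t)+V^{i^*}(x_{\rho+1})-\Gamma\Big]+5\,\EE\sum_{t\le\rho}\Delta_t .
\end{equation}
Let $\ell^*=\ell(i^*)$. If $\ell^*<M$, the counter has passed through all $N$ indices of stage $\ell^*+1$. It acted at no more than $H\le N/2$ of them, so $\Gamma\ge2^{1-\ell^*}$. In all cases $2^{1-\ell^*}-\Gamma\le2\veps_0$.

If $\ell^*=0$, the first two terms in the bracket sum to at most $\sum_hw_h=1<\Gamma$, so the bracket is negative. If $\ell^*\ge1$, the episode was cut or reached the last layer, so $V^{i^*}(x_{\rho+1})\le\mathbf 1\{\text{cut}\}$. Also $g^{\ell(i_t)}\le\hat g_\lambda+2^{1-\ell^*}w$ by \eqref{eq:basic}. In either case the bracket is at most
\[
\sum_{t\le\rho}\hat g_\lambda(x_t,a_t)+2\veps_0+\mathbf 1\{\text{cut}\}.
\]
By Lemma~\ref{lem:opt}, the expectation of the sum is at most $\EE\sum_j\lambda_jG_j+\alpha+\EE\sum_{t\le\rho}\Delta_t$. A cut requires $q(z)$ requests to some $z$, so its probability is at most $\sum_z\mu(z)$. Insert these bounds in \eqref{eq:unroll}, apply Lemma~\ref{lem:var}, and use $2\alpha\le\veps_0$.
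\end{proof}

\section{Primal-dual Optimization Analysis}

Let $\mu_k$ and $\mathrm{err}_k$ be the quantities above for simulated episode $k$. Let $\EE_k$ denote expectation over that episode given the past of the simulation and the plan. The number of requests to $z$ in one episode, divided by $q(z)$, lies in $[0,1]$. At quota $q$ the law receives fewer than $(\Lambda+1)q$ requests in all, and at least $\Lambda q$ if the quota later doubles. By Lemma~\ref{lem:mult}, with high probability, for all $z$ and $q$,
\begin{equation}\label{eq:demand}
\sum_{k:\,q(z)=q}\mu_k(z)\le3\Lambda,\qquad\text{and}\qquad\sum_{k:\,q(z)=q}\mu_k(z)\ge\frac\Lambda4\ \text{ if $q(z)$ reaches $2q$}.
\end{equation}

\begin{lemma}[Blocks]\label{lem:blocks}
With high probability, on the events above, every $\pi_B$ is $u_B$-good, $\bar\pi$ is $\bar u$-good, and
\[
\sum_B|B|u_B\le\cE(K)=C\sqrt{L^9ZK}.
\]
\end{lemma}

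\begin{proof}
By the Azuma--Hoeffding inequality, with high probability, for every interval $B\subseteq[K]$ and every $j$,
\begin{equation}\label{eq:azuma}
\Big|\sum_{k\in B}(G_{k,j}-\EE_kG_{k,j})\Big|\le\sqrt{L|B|},\qquad\Big|\sum_{k\in B}\sum_j\lambda_{k,j}(G_{k,j}-\EE_kG_{k,j})\Big|\le\sqrt{L|B|}.
\end{equation}
By \eqref{eq:optimism}, the number projected in step 1(c) is at least $d_0\in[0,1]$. Hence
\[
d_{k,j}\ge d_j\ \text{ for all }j,\qquad\textstyle\sum_j\lambda_{k,j}d_{k,j}\le V^I(x_1)+\alpha .
\]
Utilities are nonnegative, so stopping an episode early can only lower them, and $\EE_kG_{k,j}\le V_{g_j}^{\hat\pi_k}$. The first inequality in \eqref{eq:azuma} now gives
\[
d_j-V_{g_j}^{\pi_B}\le\frac1{|B|}\sum_{k\in B}\chi_{k,j}+\sqrt{L/|B|}.
\]
Every policy is $1$-good, so $\pi_B$ is $u_B$-good. Averaging over blocks shows that $\bar\pi$ is $\bar u$-good.

By Lemma~\ref{lem:hedge}, the second inequality in \eqref{eq:azuma}, and Lemma~\ref{lem:value},
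\[
\max_j\sum_{k\in B}\chi_{k,j}\le\sum_{k\in B}\sum_j\lambda_{k,j}\chi_{k,j}+\sqrt{L|B|}\le\sum_{k\in B}\mathrm{err}_k+2\sqrt{L|B|}.
\]
There are at most $ZL+1$ blocks. By \eqref{eq:demand}, $\sum_k\mu_k(z)\le3\Lambda L$ for every $z$. Using Cauchy--Schwarz and $\sum_z\xi(z)\le3ZL^2$,
\[
\sum_B|B|u_B\le9\veps_0K+\frac{225\,\tau\Lambda ZL^3}{\alpha}+3\sqrt{(ZL+1)LK}\le9\veps_0K+\frac{CZL^9}{\veps_0}+CL\sqrt{ZK}.
\]
If $K>ZL^9$, then $\veps_0$ is within a factor $2$ of $\sqrt{ZL^9/K}$, and the claim follows. Otherwise it follows from $u_B\le1$.
\end{proof}

\begin{lemma}[Repayment]\label{lem:supply}
With high probability, on the event \eqref{eq:demand}, Algorithm~\ref{alg:main} never stalls.
\end{lemma}

\begin{proof}
Here we condition on the real history and on the learner's past randomness. The learner uses only revealed entries, so real outcomes are fresh given this history.

Fix $z$ and $q$. Consider the real episodes in which $\pi_B$ is drawn, for blocks $B$ simulated at quota $q(z)=q$. For each, let $X$ be the number of uses of $z$, capped at $q$ and divided by $q$. Given the same outcomes, a real execution of $\hat\pi_k$ uses $z$ at least as often as a simulated one requests it. So the conditional mean of $X$ is at least $|B|^{-1}\sum_{k\in B}\mu_k(z)$. Apply Lemma~\ref{lem:mult} to this sequence, for all $z$ and $q$.

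Suppose no stall has occurred and a block is about to be simulated with $q(z)=2q$. All blocks with quota $q$ have been repaid. By \eqref{eq:demand}, the conditional means above sum to at least $40\cdot\Lambda/4$. The list of $z$ therefore has at least $(5\Lambda-L)q\ge4(\Lambda+1)q$ revealed entries. Through the end of quota $2q$, the simulation reads fewer than
\[
(\Lambda+1)(1+2+4+\dots+2q)<4(\Lambda+1)q
\]
entries. At quota $1$ it reads none. So the block does not stall, and the lemma follows by induction on blocks.
\end{proof}

\begin{lemma}[A run with a baseline]\label{lem:saferun}
With probability at least $1-\delta$, a complete run of Algorithm~\ref{alg:main} with a baseline $(\pi_0,\zeta_0)$ satisfies the conclusions of Lemma~\ref{lem:blocks} and plays only feasible policies. It has between $40K$ and $80K+84\,\cE(K)/\zeta_0$ real episodes, and its total regret is at most $164\,\cE(K)/\zeta_0$.
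\end{lemma}

\begin{proof}
Work on the events of Lemmas~\ref{lem:blocks} and~\ref{lem:supply}, and note that $1-p_B=p_Bu_B/\zeta_0$. In a real episode of block $B$, each cost exceeds its budget by at most $p_Bu_B-(1-p_B)\zeta_0=0$. The regret of the episode is at most $p_Bu_B+1-p_B\le2p_Bu_B/\zeta_0$.

Let $X$ indicate that $\pi_B$ is drawn. Over the run, the variables $X$ sum to $40K$ and the variables $u_BX$ sum to at most $40\cE(K)$. By Lemma~\ref{lem:mult}, with high probability, the sums over real episodes satisfy
\[
\textstyle\sum p_B\le80K+2L,\qquad\sum p_Bu_B\le80\cE(K)+2L\le82\cE(K).
\]
The second inequality bounds the regret. Summing $1=p_B+p_Bu_B/\zeta_0$ bounds the number of episodes.
\end{proof}

\begin{lemma}[Learning a better baseline]\label{lem:margin}
Let $\zeta>0$. There is a procedure that does not know $\zeta$ and, with probability at least $1-\delta$, returns a baseline $(\hat\pi_0,\hat\zeta)$ with $\hat\zeta\ge\zeta/2$. Without an initial baseline it uses $\tO(Z/\zeta^2)$ episodes and has total violation $\tO(Z/\zeta)$. With an initial baseline it uses $\tO(Z/(\zeta\zeta_0))$ episodes, all feasible.
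\end{lemma}

\begin{proof}
Form an auxiliary CMDP as follows. Halve the weights, costs and budgets, and remove the reward. Prepend a step of weight $1/2$ with a trivial law, which the learner carries out internally. In that step one action, \emph{claim}, earns reward $1/2$ and adds $1/2$ to every cost. The other actions do nothing.

A policy that claims with probability $p$ has reward $p/2$. It is feasible exactly when $p+V_{c_j}^\pi\le b_j$ for all $j$, so the auxiliary optimum is $\zeta/2$. Its violation in the original problem is at most twice its auxiliary violation. An initial baseline gives an auxiliary baseline $(\pi_0,\zeta_0/2)$ that never claims.

For $n=1,2,4,\dots$, run Algorithm~\ref{alg:main} afresh on the auxiliary problem, to completion, with $K=n$ and confidence $\delta/(2n)$. All runs succeed with probability at least $1-\delta$. The claim probability $p$ of the output is computable, since each plan has a deterministic first action. Put $v=2\bar u>0$. By Lemma~\ref{lem:blocks},
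\[
p\ge\zeta-v,\qquad\text{the original margin of }\bar\pi\text{ is at least }p-v,\qquad v=\tO(\sqrt{Z/n}).
\]
Stop once $p\ge3v$, and return $\bar\pi$ with $\hat\zeta=p-v\ge(p+v)/2\ge\zeta/2$.

The rule stops whenever $4v\le\zeta$. Summing over the runs therefore gives $\sum n=\tO(Z/\zeta^2)$ and $\sum\cE(n)=\tO(Z/\zeta)$. Without a baseline, a run has $40n$ episodes and original violation at most $80\cE(n)$. With a baseline, apply Lemma~\ref{lem:saferun} and $\zeta_0\le\zeta$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}\label{lem:mgf}
Let $y,y'$ be i.i.d., let $D(y)\in[0,R]$ have variance $v$, and let $0<\eta R\le1/8$. Let $X$ be either $D(y)$ or $D(y)-\eta(D(y)-D(y'))^2$; the latter has mean $\EE D-2\eta v$. The average $\bar X$ of $n$ independent copies of $X$ satisfies
\[
\EE\exp\big(\eta n(|\bar X-\EE X|-\eta v)\big)\le2 .
\]
\end{lemma}

\begin{proof}
Since $\EE(D(y)-D(y'))^4\le2R^2v$, the standard deviation of $X$ is at most $(1+\sqrt2\,\eta R)\sqrt v$. So $\mathrm{Var}(X)\le\frac32v$. Also $\eta|X-\EE X|\le\frac12$. The inequality $e^u\le1+u+\frac23u^2$ for $|u|\le\frac12$ gives $\EE e^{\pm\eta(X-\EE X)}\le e^{\eta^2v}$. Multiply over the copies and add the two signs.
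\end{proof}

\begin{lemma}\label{lem:mult}
Let $X_1,X_2,\ldots\in[0,1]$ be adapted, with conditional means $\mu_1,\mu_2,\dots$. With probability at least $1-2e^{-L}$, for all $n$,
\[
\tfrac12\sum_{i\le n}\mu_i-L\le\sum_{i\le n}X_i\le2\sum_{i\le n}\mu_i+L .
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. So $\exp\sum_{i\le n}(X_i-2\mu_i)$ and $\exp\sum_{i\le n}(\mu_i/2-X_i)$ are nonnegative supermartingales. Apply Ville's maximal inequality to each.
\end{proof}

\begin{lemma}[Exponential weights; {\cite[Theorem 2.3]{cbl}}, applied to the losses $(1-\chi)/2$]\label{lem:hedge}
Let $\chi_1,\chi_2,\ldots\in[-1,1]^{m+1}$, and let $\lambda_{t,j}\propto\exp\big(\sqrt{2\ln(m+1)/t}\sum_{s<t}\chi_{s,j}\big)$. For every $T\ge1$,
\[
\max_j\sum_{t\le T}\chi_{t,j}-\sum_{t\le T}\sum_j\lambda_{t,j}\chi_{t,j}\le4\sqrt{T\ln(m+1)}\le\sqrt{LT}.
\]
\end{lemma}

\end{document}
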